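# Noisy Local Training at Equilibrium: Peaceman–Rachford Keeps Its Rate at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fed-PLT is a federated Peaceman–Rachford splitting whose agents replace the proximal step with noisy gradient descent. A fully trained agent therefore returns a sample from a Gibbs distribution instead of a proximal point. We ask what remains of the splitting in this limit. We prove that two such samples can be coupled so that, almost surely, they satisfy the same sharp inequality as two proximal points. The algorithm thus contracts at exactly the noiseless rate, in every dimension and at every noise level. We then determine its worst-case privacy loss under the fastest tuning, for $N$ agents and condition number $\kappa$. For the local models, the loss levels off at $(1/16+o(1))\log\kappa$ times the ceiling originally stated for Fed-PLT. For their average, the factor is $\Theta(\log(1+\kappa^{3/2}/N))$, because the splitting can emulate Grover's search.

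**Index Terms.** Federated learning, local training, operator splitting, couplings, differential privacy.

## I. Introduction

In federated learning, agents fit a common model without pooling their data. Local training saves communication, and noise added during training protects the data. The algorithm Fed-PLT of Bastianello, Liu and Johansson [1] combines the two. It follows the Peaceman–Rachford splitting (PRS), and approximates each proximal step by $N_e$ epochs of noisy gradient descent.

Without noise, more local training brings Fed-PLT closer to the PRS, which needs only $O(\sqrt\kappa)$ rounds per digit of accuracy. With noise, the limit is a different algorithm. The local solver is a Langevin method, so a fully trained agent samples from a Gibbs distribution whose temperature is the noise level. The sampling error is not Gaussian, and its law depends on the data and on the coordinator's message.

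We ask whether this *splitting at positive temperature* is still a contraction, and how private it is. The obstacle is that the PRS reflects its input through the local solution. Controlling a reflection requires knowing the direction in which the local solution moves, whereas the usual couplings of Gibbs distributions control only the distance. Our contributions are as follows.

1. We couple the samples drawn for any two inputs so that, almost surely, they are the exact proximal points of one quadratic with the same curvature bounds as the cost. For every convex cost, Gibbs sampling is thus firmly non-expansive in an almost sure sense.
2. We deduce that fully trained Fed-PLT has exactly the rate of the noiseless PRS, and we find its worst-case error floor. With a fixed, finite number of epochs, Fed-PLT stays close to this limit for all time.
3. We bound the privacy loss uniformly in the number of rounds, for every penalty. For the fastest penalty the bound is sharp, including its leading constant. It shows that the guarantee of [1, Proposition 4] fails by a factor that is unbounded in $\kappa$.
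4. We find the exact order of the privacy gained by averaging the local models. The loss starts to decay like $1/N$ only once $N$ exceeds $\kappa^{3/2}$.

### A. Related works

The Gibbs version of the proximal operator is known as the restricted Gaussian oracle. It underlies the proximal sampler [3], [4] and the split Gibbs sampler [5]. It is a contraction in Wasserstein distance [4], [5], and sharp almost sure bounds on the length of the displacement are given in [6]. For the reflection, these results give a Lipschitz constant larger than one.

Reflecting a Gaussian conditional is Adler's over-relaxation [7]. Yuan, Guo and Chen [8] use this move in a proximal sampler and estimate its $L^2$ spectrum at stationarity. That approach relies on an explicit invariant law, which is not available for heterogeneous agents. To our knowledge, the almost sure inequality proved here is new. Its main ingredient is Fathi's Stein kernel [9], built from the moment maps of [10].

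For noisy gradient descent, hiding intermediate iterates amplifies privacy [12] and can keep the loss bounded [13], [14]. Analyses of splitting methods add Gaussian noise to an exact proximal step [15] or to a single gradient step [16]. The time-uniform federated bounds of [17] concern algorithms without a dual state, and [18] treats a single Gibbs sample. None of these covers the present setting.

We borrow from [14] the idea of paying for the last rounds by composition and forgetting the earlier ones. Our bounds for the average adapt Grover's rotation [19] and the hybrid argument of [20].

*Notation.* $\mathcal F_{\mu,L}$ is the class of $\mu$-strongly convex, $L$-smooth functions, and $\kappa=L/\mu$. Bold vectors stack one block per agent. $W_p$ is the $p$-Wasserstein distance, TV is total variation, and $\|X\|_{L^2}^2=\mathbb E\|X\|^2$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ in our statements are universal.

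## II. Preliminaries

### A. Operator theory

Let $\operatorname{prox}_{\rho f}(v)=\arg\min_x\{f(x)+\|x-v\|^2/(2\rho)\}$. For $0<\mu<L<\infty$ and a penalty $\rho>0$, set

$$
\bar m=\frac1{1+\rho\mu},\qquad \underline m=\frac1{1+\rho L},\qquad \zeta=\max\{2\bar m-1,\ 1-2\underline m\},
$$

$$
s=\frac{1+\zeta}{1-\zeta}=\max\Big\{\rho L,\frac1{\rho\mu}\Big\}>1 .
$$

For $f\in\mathcal F_{\mu,L}$, the reflection $2\operatorname{prox}_{\rho f}-I$ is $\zeta$-contractive [2]. The fastest penalty is $\rho^\star=1/\sqrt{\mu L}$, for which $s=\sqrt\kappa$. We often use $2/(1-\zeta)=s+1$ and $\zeta\le e^{-2/s}$.

### B. Couplings

We use two classical theorems.

*Caffarelli [21].* Let $U,V$ be smooth and strongly convex, with $U$ being $\beta$-smooth and $V$ being $\alpha$-strongly convex. Then the Brenier map from the law $\propto e^{-U}$ to the law $\propto e^{-V}$ is $\sqrt{\beta/\alpha}$-Lipschitz. The usual $C^2$ hypothesis is removed by mollification, which preserves the moduli.

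*Strassen [22, Theorem 11].* Let $\mathbb B\subset\mathbb R^n$ be compact. If $P(A)\le Q(A-\mathbb B)$ for all open $A$, then there are $X\sim P$ and $X'\sim Q$ with $X-X'\in\mathbb B$ almost surely.

The construction in the next lemma and its upper bound are from [9]; see also [11] for the two-sided setting. We include a short proof.

**Lemma 1 (Stein kernel).** Let $X$ have density $\propto e^{-V}$, with $V\in\mathcal F_{\alpha,\beta}$ and $0<\alpha\le\beta<\infty$. There is a field of symmetric matrices $\beta^{-1}I\preceq\Sigma(x)\preceq\alpha^{-1}I$ such that, for every vector $u$ and bounded Lipschitz $\phi$,

$$
\operatorname{Cov}\big(\phi(X),\langle u,X\rangle\big)=\mathbb E\langle\nabla\phi(X),\Sigma(X)u\rangle .
$$

*Proof.* See Appendix A.

### C. Differential privacy

Let $D_\lambda$ be the Rényi divergence of order $\lambda>1$, and define

$$
\mathsf d(P,Q)=\sup_{\lambda>1}\sqrt{2D_\lambda(P\|Q)/\lambda}.
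$$

The following facts are standard [23], [24]:

- Post-processing does not increase $D_\lambda$, and bounds on $\mathsf d^2$ add under adaptive composition.
- A bound on $\mathsf d(P_\omega,Q_\omega)$ that holds for almost all $\omega$ also holds for the mixtures over $\omega$.
- $D_\lambda$ is lower semicontinuous under weak convergence.

**Lemma 2 (Perturbations).** The function $\mathsf d$ satisfies the triangle inequality. Moreover, let $Q\propto e^{-V}$ with $V\in\mathcal F_{\alpha,\beta}$.

(a) If $P\propto e^{\psi}Q$ with $\psi$ being $G$-Lipschitz, then $\mathsf d(P,Q)\le G/\sqrt\alpha$ and $W_\infty(P,Q)\le G/\alpha$.

(b) If $P$ is the translate of $Q$ by $a$, then $\mathsf d(P,Q)\le\sqrt\beta\,\|a\|$.

*Proof.* These facts are known; see Appendix A.

## III. Problem Formulation

A coordinator and $N$ agents seek

$$
x^\star=\arg\min_{x\in\mathbb R^n}\ \sum_{i=1}^Nf_i(x)+h(x).
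$$

The following assumption holds throughout.

**Assumption 1.** Each $f_i$ belongs to $\mathcal F_{\mu,L}$, with $0<\mu<L<\infty$. The function $h$ is closed, convex and proper.

Two problems are *neighboring* if they differ in the cost of one agent only, and for that agent $\sup_x\|\nabla f_i(x)-\nabla f_i'(x)\|\le\Delta$. This is the sensitivity condition of [1], with $\Delta$ the effect of replacing one record.

The coordinator's half of the PRS is

$$
\mathcal J(\mathbf z)=2\cdot\mathbf 1\otimes\operatorname{prox}_{\rho h/N}\Big(\frac1N\sum_iz_i\Big)-\mathbf z .
$$

It is the reflection of a convex function [1], and hence non-expansive. For $h=0$ it is a symmetric orthogonal matrix $J$.

Write $f(\mathbf x)=\sum_if_i(x_i)$. The PRS operator $(2\operatorname{prox}_{\rho f}-I)\circ\mathcal J$ has a unique fixed point $\mathbf z^\star$. With $\mathbf v^\star=\mathcal J(\mathbf z^\star)$, we have $\mathbf x^\star:=\mathbf 1\otimes x^\star=\operatorname{prox}_{\rho f}(\mathbf v^\star)$.

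## IV. Algorithm Design

In round $k$ of Fed-PLT, an active agent starts from $w^0=x_{i,k}$ and performs the updates

$$
w^{\ell+1}=w^\ell-\gamma\Big(\nabla f_i(w^\ell)+\frac{w^\ell-v_{i,k}}\rho\Big)+\tau\sqrt{2\gamma}\,\xi^\ell, \tag{1}
$$

where the $\xi^\ell$ are independent standard Gaussians. It returns $w^{N_e}$. As $\gamma\to0$ and $\gamma N_e\to\infty$, the law of this output tends to the *Gibbs proximal distribution*

$$
\mathsf G_{f_i}(v)\ \propto\ \exp\Big(-\frac1{\tau^2}\Big[f_i(x)+\frac{\|x-v\|^2}{2\rho}\Big]\Big)dx
$$

at $v=v_{i,k}$. This gives the algorithm we study.

> **Algorithm 1: Fed-PLT at local equilibrium**
>
> **Input:** $\mathbf x_0$, $\mathbf z_0$, penalty $\rho$, noise level $\tau$.
>
> For $k=0,\dots,K-1$:
>
> 1. Using the coordinator's broadcast, the agents form $\mathbf v_k=\mathcal J(\mathbf z_k)$.
> 2. Each active agent independently draws $x_{i,k+1}\sim\mathsf G_{f_i}(v_{i,k})$ and transmits $z_{i,k+1}=2x_{i,k+1}-v_{i,k}$.
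> 3. Inactive agents keep their variables.
>
> **Output:** the local models $\mathbf x_K$, or their average $\bar x_K$.

All agents are active unless stated otherwise.

## V. Convergence Analysis

### A. Contractiveness of Algorithm 1

Our main result says that two Gibbs samples can be made to behave exactly like two proximal points.

**Proposition 1 (Proximal coupling).** Let $f\in\mathcal F_{\mu,L}$, $\rho,\tau>0$ and $v,v'\in\mathbb R^n$. There is a coupling of $X\sim\mathsf G_f(v)$ and $X'\sim\mathsf G_f(v')$ such that, almost surely,

$$
\Big\|X-X'-\frac{\bar m+\underline m}2(v-v')\Big\|\le\frac{\bar m-\underline m}2\|v-v'\| . \tag{2}
$$

Equivalently, there is almost surely a quadratic $\tilde f\in\mathcal F_{\mu,L}$ with $X=\operatorname{prox}_{\rho\tilde f}(v)$ and $X'=\operatorname{prox}_{\rho\tilde f}(v')$. In particular,

$$
\|(2X-v)-(2X'-v')\|\le\zeta\|v-v'\|,\qquad\|X-X'\|\le\bar m\|v-v'\| . \tag{3}
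$$

If $f$ is only closed and convex, and its domain has non-empty interior, there is a coupling with $\|X-X'\|^2\le\langle X-X',v-v'\rangle$ almost surely.

*Proof.* See Appendix B.

The second inequality in (3) is the known one [5], [6]. On its own, it bounds the reflection only by $1+2\bar m$.

### B. Convergence results

**Proposition 2 (Rate).** Two runs of Algorithm 1 on the same problem can be coupled so that, almost surely,

$$
\|\mathbf x_{k+1}-\mathbf x'_{k+1}\|\le\|\mathbf z_k-\mathbf z_k'\|\le\zeta^k\|\mathbf z_0-\mathbf z_0'\|\quad\text{for all }k.
$$

The rate $\zeta$ cannot be improved.

Suppose instead that agent $i$ is active with probability $p_i\in[\underline p,\bar p]$, $\underline p>0$, independently of the past and of the local sampling. Then

$$
\mathbb E\|\mathbf z_k-\mathbf z_k'\|^2\le\frac{\bar p}{\underline p}\,(1-\underline p+\underline p\zeta^2)^k\,\mathbb E\|\mathbf z_0-\mathbf z_0'\|^2 .
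$$

In both cases, $(\mathbf z_k)$ has a unique stationary law with finite second moment.

*Proof.* See Appendix B.

**Corollary 1 (Accuracy).** For all $K\ge1$,

$$
\|\mathbf x_K-\mathbf x^\star\|_{L^2}\le\tau\sqrt{\frac{nN}\mu}+\zeta^{K-1}\Big(\|\mathbf z_0-\mathbf z^\star\|+(s+1)\tau\sqrt{\rho nN}\Big).
$$

The first term is attained as $K\to\infty$ when $f_i=\frac\mu2\|\cdot\|^2$ and $h=0$.

*Proof.* See Appendix B.

This floor does not depend on $\rho$, on $L$, or on the heterogeneity of the costs. By comparison, the bound of [1, Corollary 1] diverges in the limit that defines Algorithm 1.

The next result returns to finitely many epochs. Its conditions do not involve $K$.

**Proposition 3 (Finite local training).** Let $\delta\in(0,1)$ and

$$
B\ge\|\mathbf x_0-\mathbf x^\star\|_{L^2}+\|\mathbf z_0-\mathbf z^\star\|+2(s+1)\tau\sqrt{2\rho nN}.
$$

Run Fed-PLT with the solver (1), where

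$$
\gamma\le\frac{\rho\,\delta^2}{8nN(s+2)^4},\qquad N_e\ge1+\frac\rho\gamma\log\frac{(s+2)^2\Lambda}{\delta^2},\qquad\Lambda=\frac{9(s+1)B^2}{2\rho\tau^2}+\frac{nN}2\log\frac\rho\gamma .
$$

Then, for every $K$, the law of $\mathbf x_K$ is within $\delta$ in total variation of its law under Algorithm 1.

*Proof.* See Appendix B.

### C. Discussion

*1) Other splittings.* Consider any iteration that calls $\operatorname{prox}_{\rho f}$ once per step, and is $c$-Lipschitz in a given norm for all quadratics in $\mathcal F_{\mu,L}$. By Proposition 1, its Gibbs version is $c$-Lipschitz in the corresponding $W_\infty$ distance, for every $f\in\mathcal F_{\mu,L}$. This covers Douglas–Rachford splitting with any relaxation.

*2) Exact sampling.* We do not claim that the stationary law of Algorithm 1 is a Gibbs law of the total cost. A close relative does have an explicit target.

**Corollary 2 (Reflected split Gibbs sampler).** Given $y$, draw $X_i\sim\mathsf G_{f_i}(y)$ independently and set $y^+=\frac2N\sum_iX_i-y$. This chain is $\zeta$-contractive in every $W_p$, $1\le p\le\infty$. It preserves the $y$-marginal of

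$$
\pi(\mathbf x,y)\propto\exp\Big(-\frac1{\tau^2}\sum_i\Big[f_i(x_i)+\frac{\|x_i-y\|^2}{2\rho}\Big]\Big).
$$

*Proof.* Contraction follows by averaging (3). Under $\pi$, the law of $y$ given $\mathbf x$ is a Gaussian centered at $\frac1N\sum_ix_i$, and the reflection preserves it. ∎

The samplers of [3]–[5] have the same target and worst-case rate $\bar m$. For $\rho\le\rho^\star$ we have $\zeta=2\bar m-1<\bar m^2$, so one reflected round contracts more than two ordinary rounds.

## VI. Privacy Analysis

As in [1], the adversary sees only the output. Fix $N,\mu,L,\rho,\tau,\Delta$ and $\lambda>1$. Let $\varepsilon_K^{\rm loc}$ be the supremum of $D_\lambda$ between the laws of $\mathbf x_K$ on neighboring problems, over all dimensions, problems and common initial states. Define $\varepsilon_K^{\rm avg}$ in the same way for $\bar x_K$.

By Lemma 2(a), one round costs at most

$$
\varepsilon_\circ=\frac{\lambda\rho\Delta^2}{2\tau^2}.
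$$

**Proposition 4 (Privacy).** For every $\rho>0$ and $K\ge1$,

$$
\varepsilon_K^{\rm loc}\le\varepsilon_\circ\min\Big\{K,\ \Big(\sqrt{2+\tfrac s4\log s}+2\sqrt s\Big)^2\Big\}, \tag{4}
$$

$$
\varepsilon_K^{\rm avg}=O\Big(\varepsilon_\circ\,s\log\Big(1+\frac{s^3}N\Big)\Big). \tag{5}
$$

*Proof.* See Appendix C.

Both bounds are sharp for the fastest penalty.

**Proposition 5 (Tightness).** Let $\rho=\rho^\star$. As $\min\{K,\kappa\}\to\infty$, uniformly in the other parameters,

$$
\varepsilon_K^{\rm loc}=(1+o(1))\,\frac{\lambda\Delta^2}{\mu\tau^2}\,\min\Big\{\frac K{2\sqrt\kappa},\ \frac{\log\kappa}{16}\Big\}. \tag{6}
$$

Moreover, for all $\kappa>1$ and $N\ge1$,

$$
\sup_K\varepsilon_K^{\rm avg}=\Theta\Big(\frac{\lambda\Delta^2}{\mu\tau^2}\log\Big(1+\frac{\kappa^{3/2}}N\Big)\Big). \tag{7}
$$

The lower bounds hold already for $h=0$ and $n\le5$.

*Proof.* See Appendix C.

Thus, in the worst case, hiding the messages gives the local models no asymptotic benefit for the first $\frac18\sqrt\kappa\log\kappa$ rounds. All later rounds are asymptotically free.

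*Consequences for Fed-PLT.* A Rényi bound $\varepsilon$ gives $(\varepsilon',\delta')$-differential privacy with $\varepsilon'=\varepsilon+\log(1/\delta')/(\lambda-1)$ [23]. Suppose $B$ in Proposition 3 is valid for all admissible datasets. Then Fed-PLT with those fixed $\gamma$ and $N_e$ is $(\varepsilon',\delta'+(1+e^{\varepsilon'})\delta)$-private for every $K$, with $\varepsilon$ given by (4) or (5).

In the other direction, [1, Proposition 4] states that the loss never exceeds $\lambda\Delta^2/(\mu\tau^2)$. For large $\kappa$, (6) gives a pair of problems on which Algorithm 1 exceeds any fixed multiple of this value. By Proposition 3 and lower semicontinuity, so does Fed-PLT for small $\gamma$ and large $N_e$. The argument in [1] uses the same $v_{i,k}$ in both runs, although $v_{i,k}$ depends on the data.

*Why averaging helps late.* A single sample from the law $\propto\exp(-\sum_if_i/\tau^2)$ has loss at most $\lambda\Delta^2/(2N\mu\tau^2)$, so one might expect an immediate gain of $1/N$. However, $J$ is Grover's diffusion operator. One flat agent among stiff ones reflects with the opposite sign, and so acts as Grover's marked item. Its weight in the final average then grows linearly with the number of intervening rounds, until contraction takes over.

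*Scope.* The privacy results assume full participation, and tightness is proved only for $\rho^\star$. The worst-case instances depend on $K$ and start far from their solution. We leave open whether the stationary law of a fixed problem satisfies a better bound.

## Appendix A: Proofs of Section II

### A. Proof of Lemma 1

Translate so that $\mathbb EX=0$, and let $\pi$ be the law of $X$. Define

$$
\mathcal K=\{\varphi\in\mathcal F_{1/\beta,1/\alpha}:\ \varphi(0)=0,\ \nabla\varphi(0)=0\}.
$$

This set is convex, and compact for locally uniform convergence. In $\mathcal K$, that convergence implies locally uniform convergence of the gradients.

For $\varphi\in\mathcal K$, let $Y$ have law $\nu_\varphi\propto e^{-\varphi}$, and let $\nabla\psi$ be the Brenier map from $\nu_\varphi$ to $\pi$. By Caffarelli's theorem, $\nabla\psi$ is $1/\alpha$-Lipschitz and its inverse is $\beta$-Lipschitz. Hence $\psi\in\mathcal F_{1/\beta,1/\alpha}$. Let $w$ be its minimizer, and set

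$$
\Phi(\varphi)=\psi(\cdot+w)-\psi(w)\in\mathcal K .
$$

The map $\Phi$ is continuous. Indeed, $\|Y-w\|\le\beta\|\nabla\psi(Y)\|$ gives $\|w\|\le\mathbb E\|Y\|+\beta\,\mathbb E\|X\|$, which is bounded over $\mathcal K$. If $\varphi_j\to\varphi$, then $\nu_{\varphi_j}\to\nu_\varphi$ in total variation. Every limit point of $(\Phi(\varphi_j),w_j)$ therefore defines a convex gradient that pushes $\nu_\varphi$ to $\pi$. By uniqueness of the Brenier map, that limit point is $(\Phi(\varphi),w)$.

The Schauder–Tychonoff theorem now gives a fixed point $\varphi$, for which $\nabla\varphi(Y-w)\sim\pi$. Both $\nabla\varphi(Y-w)$ and $\nabla\varphi(Y)$ have mean zero, the latter by integration by parts. Hence

$$
0=\mathbb E\langle\nabla\varphi(Y)-\nabla\varphi(Y-w),w\rangle\ge\|w\|^2/\beta .
$$

So $w=0$, and we may take $X=\nabla\varphi(Y)$. Since $\nabla\varphi$ is bi-Lipschitz, the chain rule holds almost everywhere. Integration by parts gives

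$$
\mathbb E[\phi(X)\langle u,X\rangle]=\mathbb E[\phi(\nabla\varphi(Y))\,\partial_u\varphi(Y)]=\mathbb E\langle\nabla\phi(X),\nabla^2\varphi(Y)u\rangle .
$$

Take $\Sigma=\nabla^2\varphi\circ(\nabla\varphi)^{-1}$. ∎

### B. Proof of Lemma 2

For $p>1$, [23, Proposition 11] states that

$$
D_\lambda(P\|R)\le\frac{\lambda-1/p}{\lambda-1}D_{p\lambda}(P\|Q)+D_{\frac{p\lambda-1}{p-1}}(Q\|R).
$$

With $t=(p\lambda-1)/(\lambda-1)$, this gives

$$
\frac2\lambda D_\lambda(P\|R)\le t\,\mathsf d(P,Q)^2+\frac t{t-1}\mathsf d(Q,R)^2 .
$$

Optimizing over $t>1$ proves the triangle inequality.

(a) Let $\Psi(t)=t^{-1}\log\mathbb E_Qe^{t\psi}$. The log-Sobolev inequality gives $\Psi'\le G^2/(2\alpha)$ by Herbst's argument [26]. Hence

$$
D_\lambda(P\|Q)=\frac\lambda{\lambda-1}\big(\Psi(\lambda)-\Psi(1)\big)\le\frac{\lambda G^2}{2\alpha}.
$$

The $W_\infty$ bound is [6, Proposition 1.1].

(b) Concavity of $V-\frac\beta2\|\cdot\|^2$ gives

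$$
\lambda V(x-a)-(\lambda-1)V(x)\ge V(x-\lambda a)-\tfrac\beta2\lambda(\lambda-1)\|a\|^2 .
$$

Negate, exponentiate and integrate. ∎

## Appendix B: Proofs of Section V

The potential of $\mathsf G_f(v)$ is $1/(\rho\tau^2)$-strongly convex and $(s+1)/(\rho\tau^2)$-smooth. Lemma 2(a) therefore gives

$$
\mathsf d\big(\mathsf G_f(v),\mathsf G_f(v')\big)\le\frac{\|v-v'\|}{\tau\sqrt\rho}. \tag{8}
$$

These statements also hold for the stacked variables of any set of agents.

### A. Proof of Proposition 1

Let $u=v-v'$ and $\pi_t=\mathsf G_f(v'+tu)$ for $t\in[0,1]$. Let $\mathbb B$ be the closed ball with center $\frac{\bar m+\underline m}2u$ and radius $\frac{\bar m-\underline m}2\|u\|$.

*1) A velocity in $\mathbb B$.* The potential of $\pi_t$ has moduli $\alpha=1/(\rho\tau^2\bar m)$ and $\beta=1/(\rho\tau^2\underline m)$. Take $\Sigma_t$ from Lemma 1. The eigenvalues of $\Sigma_t/(\rho\tau^2)$ lie in $[\underline m,\bar m]$, so

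$$
b_t(x):=\frac{\Sigma_t(x)u}{\rho\tau^2}\in\mathbb B .
$$

Since $\partial_t\log\pi_t(x)=\langle u,x-\mathbb E_{\pi_t}X\rangle/(\rho\tau^2)$, Lemma 1 gives, for bounded Lipschitz $\phi$,

$$
\int\phi\,\partial_t\pi_t\,dx=\int\langle\nabla\phi,b_t\rangle\,d\pi_t . \tag{9}
$$

*2) From velocities to a coupling.* For such a $\phi$, define

$$
\phi_t(x)=\max_{b\in\mathbb B}\phi\big(x+(1-t)b\big).
$$

This function is bounded and Lipschitz in $(t,x)$. Convexity of $\mathbb B$ gives $\phi_{t+\eta}(x+\eta b)\le\phi_t(x)$ for $b\in\mathbb B$ and $0\le\eta\le1-t$. Hence, at every point of differentiability,

$$
\partial_t\phi_t+\langle\nabla\phi_t,b\rangle\le0\quad\text{for all }b\in\mathbb B .
$$

The map $t\mapsto\int\phi_t\,d\pi_t$ is Lipschitz. By Rademacher's theorem, Fubini's theorem and (9), for almost every $t$ its derivative is

$$
\int\big(\partial_t\phi_t+\langle\nabla\phi_t,b_t\rangle\big)d\pi_t\le0 .
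$$

No regularity of $b_t$ in $t$ is needed here. We conclude that $\int\phi\,d\pi_1\le\int\phi_0\,d\pi_0$.

Let $\phi$ increase to the indicator of an open set $A$. This gives $\pi_1(A)\le\pi_0(A-\mathbb B)$, and Strassen's theorem yields (2).

*3) Consequences.* Every point of $\mathbb B$ equals $Mu$ for some $M=\frac{\bar m+\underline m}2I+rO$, where $0\le r\le\frac{\bar m-\underline m}2$ and $O$ is symmetric and orthogonal. Take $\tilde f$ with Hessian $(M^{-1}-I)/\rho$, and choose its linear term so that $\operatorname{prox}_{\rho\tilde f}(v')=X'$. Then $\operatorname{prox}_{\rho\tilde f}(v)=X$. Conversely, the proximal points of any quadratic in $\mathcal F_{\mu,L}$ satisfy (2).

The triangle inequality gives (3), because $|\bar m+\underline m-1|+\bar m-\underline m=\zeta$.

*4) General convex costs.* Steps 1 and 2 also work for $\mu=0$, in which case (2) implies $\|X-X'\|^2\le\langle X-X',u\rangle$. Apply this to Moreau envelopes $f_j\uparrow f$. Their Gibbs laws converge in total variation, by dominated convergence. The couplings are therefore tight, and any weak limit satisfies the same closed constraint. ∎

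The admissible couplings form a non-empty compact set that is upper hemicontinuous in $(v,v')$. They thus have a Borel selection, which lets us apply Proposition 1 round after round.

### B. Proof of Proposition 2

In each round, couple the agents independently by Proposition 1. The first claim follows from (3) and the non-expansiveness of $\mathcal J$.

For sharpness, take $h=0$ and $f_i=\frac c2\|\cdot\|^2$, where $c\in\{\mu,L\}$ attains $\zeta$. The means of $\mathbf z_k$ and $\mathbf z_k'$ are then exactly $\zeta^k\|\mathbf z_0-\mathbf z_0'\|$ apart.

For partial participation, use the same activations in both runs. Let $\mathbf u_k=\mathbf z_k-\mathbf z_k'$ and $\|\mathbf u\|_*^2=\sum_i\|u_i\|^2/p_i$. Conditionally on the past,

$$
\mathbb E\|\mathbf u_{k+1}\|_*^2\le\|\mathbf u_k\|_*^2-(1-\zeta^2)\|\mathbf u_k\|^2\le(1-\underline p+\underline p\zeta^2)\|\mathbf u_k\|_*^2 .
$$

Comparing the two norms gives the stated bound.

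Finally, for $\mathbf X\sim\mathsf G_f(\mathbf v)$ and any fixed $\mathbf a$, integration by parts gives

$$
\mathbb E\big\langle\mathbf X-\mathbf a,\ \nabla f(\mathbf X)+(\mathbf X-\mathbf v)/\rho\big\rangle=nN\tau^2 . \tag{10}
$$

With $\mathbf a=\operatorname{prox}_{\rho f}(\mathbf v)$, strong convexity yields

$$
\mathbb E\|\mathbf X-\operatorname{prox}_{\rho f}(\mathbf v)\|^2\le\rho\tau^2nN. \tag{11}
$$

So the chain preserves finite second moments. Banach's theorem, in the $W_2$ metric of $\|\cdot\|_*$, gives the unique stationary law. ∎

### C. Proof of Corollary 1

Let $\mathbf z$ be stationary, and let $\mathbf v,\mathbf x,\mathbf z^+$ be generated by one round. Expand $\mathbf z^+-\mathbf z^\star=2(\mathbf x-\mathbf x^\star)-(\mathbf v-\mathbf v^\star)$. Use (10) with $\mathbf a=\mathbf x^\star$, together with $\rho\nabla f(\mathbf x^\star)=\mathbf v^\star-\mathbf x^\star$. This gives

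$$
\mathbb E\|\mathbf z^+-\mathbf z^\star\|^2-\mathbb E\|\mathbf v-\mathbf v^\star\|^2=4\rho\Big(nN\tau^2-\mathbb E\langle\mathbf x-\mathbf x^\star,\nabla f(\mathbf x)-\nabla f(\mathbf x^\star)\rangle\Big).
$$

The left side is non-negative, by stationarity and the non-expansiveness of $\mathcal J$. Thus $\mu\,\mathbb E\|\mathbf x-\mathbf x^\star\|^2\le nN\tau^2$, with equality in the stated example.

By (11) and the contractiveness of the PRS,

$$
\|\mathbf z-\mathbf z^\star\|_{L^2}\le\zeta\|\mathbf z-\mathbf z^\star\|_{L^2}+2\tau\sqrt{\rho nN}.
$$

Hence $\|\mathbf z-\mathbf z^\star\|_{L^2}\le(s+1)\tau\sqrt{\rho nN}$. Coupling the given run with the stationary one by Proposition 2 concludes the proof. ∎

### D. Proof of Proposition 3

Let $\eta=\gamma/\rho$ and $d=nN$. In steps 1 and 2, the iterates are those of Fed-PLT.

*1) Moments.* Put $\mathbf a_k=\operatorname{prox}_{\rho f}(\mathbf v_k)$ and

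$$
r_k=\|\mathbf x_k-\mathbf a_k\|_{L^2},\qquad e_k=\|\mathbf x_{k+1}-\mathbf a_k\|_{L^2},\qquad Z_k=\|\mathbf z_k-\mathbf z^\star\|_{L^2}.
$$

Each epoch contracts toward $\mathbf a_k$ by a factor $1-\eta$, and adds independent noise of second moment $2\gamma\tau^2d$. Therefore

$$
e_k\le e^{-\eta N_e}r_k+\tau\sqrt{2\rho d},\qquad Z_{k+1}\le\zeta Z_k+2e_k,\qquad r_{k+1}\le e_k+Z_k+Z_{k+1}.
$$

Since $\Lambda\ge6$, we have $e^{-\eta N_e}\le1/(6(s+1))$. Induction gives $Z_k\le B$, $r_k\le3B$ and $e_k\le B/(s+1)$.

*2) One round.* We use [25, Theorem 1]. For a potential in $\mathcal F_{\alpha,\beta}$ on $\mathbb R^d$ and a step $\epsilon\le\alpha/(4\beta^2)$, the Langevin algorithm satisfies

$$
\mathrm{KL}_\ell\le e^{-\alpha\epsilon\ell}\,\mathrm{KL}_0+8\epsilon d\beta^2/\alpha ,
$$

where $\mathrm{KL}_\ell$ is the divergence of its $\ell$-th iterate from the target. Here $\epsilon=\gamma\tau^2$, $\alpha=1/(\rho\tau^2)$ and $\beta=(s+1)\alpha$.

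Given the past, the first local iterate is Gaussian with covariance $2\gamma\tau^2I$. Its mean is within $\|\mathbf x_k-\mathbf a_k\|$ of $\mathbf a_k$. By the quadratic bounds on the potential, its divergence from $\mathsf G_f(\mathbf v_k)$ is at most

$$
\frac{s+1}{2\rho\tau^2}\|\mathbf x_k-\mathbf a_k\|^2+(s+1)\eta d+\frac d2\log\frac1{2e\eta}.
$$

The expectation of this quantity is at most $\Lambda$. After the remaining $N_e-1$ epochs, the expected divergence is therefore at most $E:=2\delta^2/(s+2)^2$.

*3) All rounds.* Let hybrid $k$ use (1) in its first $k$ rounds and exact sampling afterwards. Hybrids $K-1$ and $K$ are within $\sqrt{E/2}$ in total variation, by Pinsker's inequality.

For $k<K-1$, Talagrand's inequality $W_2^2\le2\,\mathrm{KL}/\alpha$ [26] couples the values of $\mathbf z_{k+1}$ in hybrids $k$ and $k+1$ at expected distance at most $2\tau\sqrt{2\rho E}$. Apply Proposition 2 up to the last round, and then (8) with $\mathrm{TV}\le\mathsf d/2$. The two outputs are within $\zeta^{K-2-k}\sqrt{2E}$.

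Summing over $k$ gives at most $(s+2)\sqrt{E/2}=\delta$. ∎

## Appendix C: Proofs of Section VI

Let the neighboring problems differ at agent 1. Put $g=\Delta\sqrt\rho/\tau$ and $\Gamma=s^3/N$, so that $\varepsilon_\circ=\lambda g^2/2$.

### A. Proof of Proposition 4

By Lemma 2(a), the laws $\mathsf G_{f_1}(v)$ and $\mathsf G_{f_1'}(v)$ are within $g$ in $\mathsf d$, and within $\rho\Delta$ in $W_\infty$. Composition gives the bound $K\varepsilon_\circ$.

*1) Local models.* Fix $0\le j<K$ and let $k_0=K-1-j$. Consider a hybrid run, marked with tildes, that uses $f_1'$ in rounds $k<k_0$ and $f_1$ afterwards. By composition, its output is within $g\sqrt{j+1}$ in $\mathsf d$ of the output of the $f'$-run.

Couple the hybrid with the $f$-run by Proposition 1. In rounds $k<k_0$, glue this with the $W_\infty$ coupling above. Then

$$
\|\mathbf z_{k+1}-\tilde{\mathbf z}_{k+1}\|\le\zeta\|\mathbf z_k-\tilde{\mathbf z}_k\|+2\rho\Delta\,\mathbb 1\{k<k_0\}.
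$$

With $U=(s+1)\rho\Delta$, it follows that almost surely

$$
\|\mathbf z_k-\tilde{\mathbf z}_k\|\le U\zeta^{\max\{k-k_0,0\}}. \tag{12}
$$

Apply (8) in the last round, followed by the mixture property and the triangle inequality. The two original outputs satisfy

$$
\mathsf d\le g\big(\sqrt{j+1}+(s+1)\zeta^j\big).
$$

For $j\ge K$ this also holds, by composition. Choosing $j=\lceil\frac s4\log s\rceil$ gives $\zeta^j\le s^{-1/2}$, which proves (4).

*2) Average.* For $N=1$, (5) follows from (4), so let $N\ge2$. Let $c_k$ be the norm of $(v_{i,k}-\tilde v_{i,k})_{i\ge2}$.

Changing $z_1$ by $a$ moves every other block of $\mathcal J(\mathbf z)$ by at most $2\|a\|/N$. Changing the remaining blocks has a non-expansive effect. Together with (3), this gives

$$
c_k\le\zeta c_{k-1}+\frac2{\sqrt N}\|\mathbf z_k-\tilde{\mathbf z}_k\|,\qquad c_0=0.
$$

By (12), $c_{K-1}\le(s+1+2j)\zeta^jU/\sqrt N$.

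In the last round, first couple agent 1, so that $a=x_{1,K}-\tilde x_{1,K}$ has norm at most $U\zeta^j$. Condition on this pair and on the past. The effect of $a$ on the average is the same as that of translating each other agent by $a/(N-1)$. By Lemma 2(b) and (8), the conditional laws of the two averages satisfy

$$
\mathsf d\le\frac1{\tau\sqrt\rho}\Big(\sqrt{\frac{s+1}{N-1}}\,\|a\|+c_{K-1}\Big)\le\frac1{\tau\sqrt\rho}\Big(\frac{s+1}{\sqrt N}\|a\|+c_{K-1}\Big). \tag{13}
$$

The right side is at most

$$
\frac{2g(s+1)(s+1+j)\zeta^j}{\sqrt N}\le8g\sqrt{s\Gamma}\,e^{-j/s}.
$$

If $\Gamma>1$, choose $j=\lceil\frac s2\log\Gamma\rceil$, or use composition if $j\ge K$. The original averages then satisfy $\mathsf d\le g(\sqrt{j+1}+8\sqrt s)$, which gives (5).

If $\Gamma\le1$, couple the $f$-run directly with the $f'$-run. Now $\|a\|\le U+\rho\Delta\le2U$ and $c_{K-1}\le(s+1)U/\sqrt N$. So (13) gives $\mathsf d\le12g\sqrt{s\Gamma}$, which again proves (5). ∎

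### B. Proof of Proposition 5

The upper bounds follow from Proposition 4, since $\rho^\star s=1/\mu$. For the lower bounds, we use one extra coordinate as a clock, so that fixed costs can imitate time-varying quadratics.

**Lemma 3 (Time-varying quadratics).** Let $M_k$ be block diagonal, with $N$ symmetric $d\times d$ blocks whose eigenvalues lie in $[\underline m,\bar m]$. Let $\mathbf e_k=(e_k,0,\dots,0)$ with $\|e_k\|\le\Delta$. For independent standard Gaussians $\boldsymbol\xi_k$ and $\mathbf z_0=0$, consider

$$
\mathbf x_{k+1}=M_kJ\mathbf z_k+\mathbf n_k,\qquad\mathbf z_{k+1}=2\mathbf x_{k+1}-J\mathbf z_k,\qquad\mathbf n_k=\rho M_k\mathbf e_k+\tau\sqrt\rho\,M_k^{1/2}\boldsymbol\xi_k . \tag{14}
$$

Then $\varepsilon_K^{\rm loc}$ is at least the divergence $D_\lambda$ between the laws of $\mathbf x_K$ without and with the inputs $\mathbf e_k$. The same holds for $\varepsilon_K^{\rm avg}$ and $\bar x_K$. Problems with $h=0$ and $n=d+1$ suffice.

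*Proof.* Let $H_{i,k}=(M_{i,k}^{-1}-I)/\rho$. By lower semicontinuity, we may assume $\mu I\prec H_{i,k}\prec LI$ and $\|e_k\|<\Delta$.

Write $x=(a,t)\in\mathbb R^d\times\mathbb R$. Pick $c\in(\mu,L)$ with $\rho c\ne1$, and let $r=(1-\rho c)/(1+\rho c)$. The points $o_k=(0,r^k/(1+\rho c))$, $0\le k<K$, are distinct.

For small $\eta>0$, take a smooth cutoff $0\le\chi\le1$ that equals one near the origin and satisfies

$$
\|x\|\,\|\nabla\chi(x)\|+\|x\|^2\|\nabla^2\chi(x)\|\le\eta .
$$

A slowly varying function of $\log\|x\|$ has these properties. Rescale it so that the functions $\chi(\cdot-o_k)$ have disjoint supports, and define

$$
F_i(x)=\frac c2\|x\|^2+\frac12\sum_k\chi(x-o_k)\,a^\top(H_{i,k}-cI)a,\qquad G(x)=\sum_k\chi(x-o_k)\langle e_k,a\rangle .
$$

Since $\|a\|\le\|x-o_k\|$, the Hessian of $F_i$ is everywhere within $2\eta L$ of a convex combination of $cI$ and some $\operatorname{diag}(H_{i,k},c)$. Similarly, $\|\nabla G\|\le(1+\eta)\max_k\|e_k\|$. Fix $\eta$ so small that these Hessians have spectra in a compact subset of $(\mu,L)$ and $\|\nabla G\|\le\Delta$.

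For large $R$, set

$$
f_i=R^2F_i(\cdot/R),\qquad f_1'=f_1-R\,G(\cdot/R),\qquad z_{i,0}=(0,R).
$$

The Hessian of $f_1'-f_1$ is $O(1/R)$, so these are neighboring problems. They also arise from datasets of any fixed size $q$. Take $q$ records with loss $f_1$, and replace one by a record with loss $f_1+q(f_1'-f_1)$, which is in $\mathcal F_{\mu,L}$ for large $R$.

On a ball of radius proportional to $R$ around $Ro_k$, we have

$$
f_i=\tfrac12a^\top H_{i,k}a+\tfrac c2t^2,\qquad f_1'=f_1-\langle e_k,a\rangle .
$$

Consider the auxiliary runs that use these quadratics on the whole space in round $k$. Their $a$-coordinates follow (14), and the law of $v_{i,k}-(0,Rr^k)$ does not depend on $R$.

When this difference is bounded, the mode of the local Gibbs law is $Ro_k+O(1)$. The true and auxiliary potentials then agree on a ball around this mode whose radius tends to infinity. Both are uniformly strongly convex, so the two local laws are $o(1)$ apart in total variation.

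Summing over the $K$ rounds, the $a$-coordinates of the true runs converge in law to (14) as $R\to\infty$. Post-processing and lower semicontinuity conclude the proof. ∎

We now choose the matrices in (14).

*1) A linear test.* At $\rho=\rho^\star$ we have $\bar m=(1+\zeta)/2$ and $\underline m=(1-\zeta)/2$. Take $M_{K-1}=\bar mI$. Counting backwards, take

$$
M_{K-2-j}=\underline mI+\zeta\Pi_j,\qquad 0\le j\le K-2,
$$

where $\Pi_j$ is an orthogonal projection whose range lies in block 1. For a unit vector $\boldsymbol\theta$, define

$$
\mathbf p_0=J\boldsymbol\theta,\qquad\mathbf p_{j+1}=\zeta J(2\Pi_j-I)\mathbf p_j,\qquad b_j=\|\Pi_j\mathbf p_j\| .
$$

Then $\|\mathbf p_j\|=\zeta^j$, and unrolling (14) gives

$$
\langle\boldsymbol\theta,\mathbf x_K\rangle=\langle\boldsymbol\theta,\mathbf n_{K-1}\rangle+2\bar m\sum_j\langle\mathbf p_j,\mathbf n_{K-2-j}\rangle .
$$

Give each $e_k$ norm $\Delta$, and align it with its coefficient. The mean of this Gaussian statistic then shifts by at least $\rho\Delta\bar m(\|\theta_1\|+2\bar m\sum_jb_j)$. Its variance is

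$$
\rho\tau^2\Big(\bar m+4\bar m^2\sum_j(\underline m\zeta^{2j}+\zeta b_j^2)\Big)\le4\bar m^2\rho\tau^2\Big(1+\sum_jb_j^2\Big),
$$

where we used $\bar m\ge1/2$ and $\underline m/(1-\zeta^2)\le1/2$. Its Rényi divergence is therefore at least

$$
\varepsilon_\circ\,\frac{\big(\|\theta_1\|/2+\bar m\sum_jb_j\big)^2}{1+\sum_jb_j^2}. \tag{15}
$$

We also record that, since $J^2=I$,

$$
\Pi_{j+1}=0\quad\Longrightarrow\quad\mathbf p_{j+2}=\zeta^2(I-2\Pi_j)\mathbf p_j . \tag{16}
$$

Such a pair of steps multiplies the norm of block 1 by exactly $\zeta^2$.

*2) Local models.* Split $\mathbb R^4$ into orthogonal planes $E_0$ and $E_1$. Let $\boldsymbol\omega_0,\boldsymbol\omega_1$ be unit vectors supported on block 1 and lying in these planes. Choose

$$
\boldsymbol\theta=(J\boldsymbol\omega_0+\boldsymbol\omega_1)/\sqrt2 .
$$

Let $\Pi_j$ project onto a line in $E_{j\bmod2}$. The two planes evolve separately, and each is idle at every other step. By (16), the $E_{j\bmod 2}$-component of $\mathbf p_j$ is supported on block 1 and has norm $\zeta^j/\sqrt2$.

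Let $T=\min\{K-1,\lfloor\frac s4\log s\rfloor\}$. Choose the lines so that $b_j=b:=\zeta^T/\sqrt2$ for $j<T$, and set $\Pi_j=0$ afterwards. Then (15) is at least

$$
\varepsilon_\circ\,\bar m^2\,T\,\frac{Tb^2}{1+Tb^2}.
$$

As $\min\{K,s\}\to\infty$, we have $\bar m\to1$ and $2Tb^2=(1+o(1))Te^{-4T/s}$. The quantity $Te^{-4T/s}$ is at least $Te^{-4}$ if $T\le s$, and at least $\frac14\log s$ otherwise. Hence $Tb^2\to\infty$, and the lower bound is $(1+o(1))\varepsilon_\circ T$. This proves (6).

*3) Average.* Let $d=2$ and $\boldsymbol\theta=\mathbf 1\otimes\omega/\sqrt N$ for a unit vector $\omega$. The statistic is then a function of $\bar x_K$. We must show that (15) can reach a constant multiple of $\varepsilon_\circ s\log(1+\Gamma)$.

If $s<2$, take all $\Pi_j=0$. This gives $\varepsilon_\circ/(4N)$, which suffices because $s\log(1+\Gamma)\le16/N$.

Now let $s\ge2$, so that $\zeta\ge e^{-3/s}$. Put $r=\min\{s,N^{1/3}\}$, and let $2t+1$ be the largest odd integer not exceeding $r$. Then $2t+1\ge r/3$.

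For $j<t$, let $\Pi_j$ project onto all of block 1. Up to sign, $J(2\Pi_j-I)$ is Grover's iteration. On the plane spanned by the block-1 part of $\boldsymbol\theta$ and its remainder, it rotates by $2\vartheta$, where $\sin\vartheta=N^{-1/2}$. So block 1 of $\mathbf p_j$ has norm $\zeta^j\sin((2j+1)\vartheta)$ for $j\le t$. Since $(2t+1)\vartheta\le\pi/2$,

$$
\sum_{j<t}b_j^2\le\frac{tr^2}N\le\frac12,\qquad A:=\sin\big((2t+1)\vartheta\big)\ge\frac r{5\sqrt N}.
$$

Next, put $\Gamma_+=\max\{1,\Gamma\}$, and use

$$
T=\Big\lceil\frac s{12}\Big(1+\frac13\log\Gamma_+\Big)\Big\rceil
$$

pairs of steps of the form (16). In the first step of each pair, choose a line with $b_j=b:=A\zeta^{t+2T-2}$. This is possible because block 1 has norm $A\zeta^j\ge b$ at those steps. Set all later projections to zero.

We have $2t\le s$ and $sr^2/N=\min\{\Gamma,\Gamma^{1/3}\}$. Therefore

$$
Tb^2\ge\frac s{12}\cdot\frac{r^2}{25N}\cdot e^{-4}\,\Gamma_+^{-1/3}=\frac{\min\{1,\Gamma\}}{300e^4}.
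$$

For every $K>t+2T$, the bound (15) is thus at least

$$
\varepsilon_\circ\frac{T^2b^2/4}{3/2+Tb^2}\ \ge\ \frac{\varepsilon_\circ T}{10}\min\{1,Tb^2\}\ \ge\ c_0\,\varepsilon_\circ\,s\log(1+\Gamma)
$$

for a universal $c_0>0$. This proves (7). ∎
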